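\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{eg}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{{\LARGE The Rate Cost of Small Alphabets\\ in Secure Network Coding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast network with minimum cut $C$ and $r$ wiretapped channels has secrecy capacity $C-r$. The known general constructions attain it over very large alphabets, and the usual remedy is to give up some rate. We prove worst-case lower bounds on how much must be given up, assuming perfect secrecy, zero-error decoding and randomness only at the source. For scalar linear codes, rate $C-(1+\eps)r$ can require field size $|E|^{\Omega(1/\eps)}$, where $E$ is the channel set. This matches the tradeoff of Feldman \emph{et al.} On certain networks with six sinks, and for field sizes $q$ up to $2^{r^{\Omega(1)}}$, the best scalar linear rate is $(C-r-\Theta(\log_qN))^+$, where $N$ is the number of equivalence classes of wiretap sets; for $C=2r$ the same loss holds for vector linear codes. For arbitrary codes, linear or not, we give networks with $C-r\ll r$ on which the least alphabet size achieving a fixed fraction $1-\eps\geq1/2$ of the capacity is $|E|^{\Theta(1/\eps)}$.
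\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ecure} network coding, introduced by Cai and Yeung \cite{CY}, lets a source multicast a message so that an eavesdropper on any $r$ channels learns nothing about it. If the smallest minimum cut between the source and a sink is $C$, the best possible rate is $C-r$. A secure linear network code (SLNC) attains this rate when the field is larger than both the number of sinks and $\binom{|E|}{r}$. Later work reduced this requirement. El Rouayheb \emph{et al.} \cite{RSS} removed the dependence on $|E|$, and Silva and Kschischang \cite{SK} used packets of $C$ symbols. Guang, Lu and Fu \cite{GLF} replaced $\binom{|E|}{r}$ by the number $N$ of classes of wiretap sets with a common minimum cut, and Guang and Yeung \cite{GY} extended this to general wiretap collections. All these bounds can be exponential in $r$.

Feldman \emph{et al.} \cite{FMSS} offered a way out: at rate $C-(1+\eps)r$, a field of size about $|E|^{1/\eps}$ is enough. This is still enormous for small $\eps$, and one would like to know whether a better design comes close to capacity over a modest alphabet. The converse results in \cite{FMSS,SK} do not answer this. They concern the exact optimal rate, and they treat either linear precoding of a given network code or schemes that must work for all network codes at once.

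In this paper we prove converse bounds that hold below the optimal rate and allow the whole code to be designed for the network. We assume perfect secrecy, zero-error decoding and deterministic relays throughout. There are three results, for three successively larger classes of codes.
\begin{itemize}
\item For SLNCs, the field size $|E|^{1/\eps}$ of Feldman \emph{et al.} is optimal up to a constant in the exponent (Theorem~\ref{thm_scalar}).
\item On suitable networks with six sinks, $N$ measures the rate lost by a small alphabet (Theorem~\ref{thm_six}). For $\log q$ up to a fixed small power of $r$, the best rate of an SLNC is $(C-r-\Theta(\log_qN))^+$, so it can be zero although the capacity is large. When $C=2r$, the loss is $\Omega(\log_qN)$ for every code with scalar or vector linear relays, whatever the source and the sinks do.
\item Nonlinear codes cannot avoid large alphabets either (Theorem~\ref{thm_all}). On a third family of networks, the least alphabet size over which \emph{any} code achieves a fixed fraction $1-\eps\geq1/2$ of the capacity is $|E|^{\Theta(1/\eps)}$. Hence no fixed polynomial in $|E|$ suffices to approach capacity on all networks.
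\end{itemize}

We use two ideas from other areas. The proofs of Theorems~\ref{thm_scalar} and~\ref{thm_all} build on the argument of Gopi, Guruswami and Yekhanin \cite{GGY} for maximally recoverable codes, in which a random hyperplane meets too many local groups. For nonlinear codes we replace the hyperplane by commuting projections acting on probability distributions. The proof of Theorem~\ref{thm_six} adapts Janzer's method of counting degenerate closed walks \cite{Janzer} to graphs of bounded degree.

\section{The Alphabet Size of Secure Network Codes}
\subsection{Related Works}

We first fix the model. A network is a finite acyclic directed graph with a set $E$ of unit capacity channels, a source $s$ and a set $T$ of sinks. Let $C$ be the smallest minimum cut capacity between $s$ and a sink, let $1\leq r<C$, and put
$$w=C-r.$$
A \emph{secure code} over an alphabet $\mA$ of size $q\geq2$ sends one symbol on each channel. The message $M$ is uniform on a set $\mM$, the source applies an arbitrary randomized encoder, and the other nodes apply deterministic functions. Every sink recovers $M$ with probability one, and the symbols on any $r$ channels are independent of $M$. The rate is $R=\log_q|\mM|$, and always $R\leq w$. A block code counts as a code over a larger alphabet.

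The code has \emph{linear relays} if $\mA=\F^m$ for a finite field $\F$ and all intermediate nodes apply $\F$-linear maps. It is an \emph{SLNC} if moreover $m=1$, $\mM=\Fq^R$, and the source applies a linear map to the message and a uniform key. We write $a^+=\max\{a,0\}$.

The construction of \cite{CY} starts from a $C$-dimensional linear multicast code, which exists for every prime power $q>|T|$ \cite{Jaggi}. Let $\mL_A\subseteq\Fq^C$ be the span of the global encoding kernels of a channel-set $A$. An SLNC of rate $R$ is obtained from any linearly independent vectors $b_1,\dots,b_R$ with
\begin{equation}\label{eq_secure}
\langle b_1,\dots,b_R\rangle\cap\mL_A=\{0\}\qquad\text{whenever }|A|\leq r.
\end{equation}
Consider the channel-sets $A$ of size $r$ whose minimum cut capacity from $s$ is $r$. It is proved in \cite{GLF} that having a common minimum cut is an equivalence relation on these sets. Let $N\leq\binom{|E|}{r}$ be the number of classes. Combining \cite{GLF} with the tradeoff in \cite{FMSS,CY} gives the following benchmark.

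\begin{prop}\label{prop_upper}
For every prime power $q>|T|$ there is an SLNC over $\Fq$ of rate $(w-\lfloor\log_qN\rfloor)^+$.
\end{prop}
\begin{IEEEproof}
Every space $\mL_A$ in (\ref{eq_secure}) is contained in one with $|A|=\dim\mL_A=r$. Two equivalent sets of this kind have the same span, namely that of their common minimum cut. So only $N$ spaces of dimension $r$ need to be avoided. Choose each $b_j$ outside all the spaces $\mL_A+\langle b_1,\dots,b_{j-1}\rangle$. This is possible for $j\leq R$ if $Nq^{r+R-1}<q^C$.
\end{IEEEproof}

\subsection{Our Contributions}

In our networks, each named symbol is sent on one channel to a branching node, whose outgoing channels lead to the nodes using that symbol. We may assume that branching nodes just copy their input. Indeed, any processing can be moved downstream, and tapping a copy reveals no more than tapping the original. This change preserves linearity.

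The first two results use \emph{one-layer networks}. The source has $C$ outgoing channels, carrying symbols $x_e$. A \emph{check} $v$ is a set of source channels; a node receives their symbols and emits one symbol $y_v$. Source channels that belong to no check are called \emph{plain}. A \emph{test} is a list of pairs $(v_i,e_i)$ such that $e_i\in v_j$ if and only if $i=j$. Each chosen test defines a sink, which receives all $y_{v_i}$ and all source symbols other than the $x_{e_i}$. Its minimum cut capacity is $C$. With linear relays we have
$$y_v=\sum_{e\in v}K_{v,e}\,x_e$$
for some $m\times m$ matrices $K_{v,e}$.

\begin{lemma}\label{lem_singular}
If $\beta$ of the matrices $K_{v_i,e_i}$ in one test are singular, then $R\leq w-\min\{\beta,w\}/m$.
\end{lemma}
\begin{IEEEproof}
Choose a set $B$ of $w$ source channels that includes $\min\{\beta,w\}$ of the $e_i$ with singular matrices. Fix a possible value of the $r$ source symbols outside $B$. By secrecy, every message is still possible. The input of the sink depends on $x_{e_i}$ only through $K_{v_i,e_i}x_{e_i}$, so it now takes at most $q^w|\F|^{-\min\{\beta,w\}}$ values. This bounds $|\mM|$.
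\end{IEEEproof}

\subsubsection{Scalar linear codes}

Our first result shows that the tradeoff of \cite{FMSS} has the right form.

\begin{thm}\label{thm_scalar}
There is an absolute constant $c>0$ with the following property. For every $0<\eps\leq c$ and every even $r$ that is sufficiently large in terms of $\eps$, there is a network with $C=2r$ and $|E|=O(r^2)$ on which every SLNC of rate at least $C-(1+\eps)r$ has $q\geq|E|^{c/\eps}$.
\end{thm}
\begin{IEEEproof}
Take $w=r$ plain channels, and call the other $r$ source channels \emph{vertices}. Every pair of vertices is a check. Split the pairs into $r-1$ perfect matchings. Each matching gives two tests: one selects a vertex from each pair, and the other selects the remaining vertices. Fix an integer $k\geq5$, let $r$ be large, and put $d=\lfloor r/(40k)\rfloor$. We show that
\begin{equation}\label{eq_scalar}
q\leq r^{k/2}\quad\Longrightarrow\quad w-R>d/128.
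\end{equation}
Since $d/128\geq r/(6000k)$, the theorem follows with $k=\lfloor1/(6000\eps)\rfloor$.

Suppose that $q\leq r^{k/2}$ and $\sigma=w-R\leq d/128$. The source symbols determine $M$ linearly. Hence there is an $R$-dimensional space of forms $\sum_ep_ex_e$ whose nonzero members evaluate to nonzero linear functions of $M$. By secrecy, no nonzero member is a combination of the symbols on $r$ channels. As $R-(w-2d)\geq d$, this space has a $d$-dimensional subspace $\Phi$ whose coefficients vanish on a fixed set of $w-2d$ plain channels.

A nonzero form in $\Phi$ has at least $r+1$ nonzero coefficients among the remaining $r+2d$. So any $2d$ vertices contain an \emph{information set}, that is, $d$ vertices on which the coefficients of a uniform form in $\Phi$ are independent and uniform. Greedily we obtain at least $r/(2d)$ disjoint information sets.

Call a pair $v$ \emph{bad} if one of its two coefficients $K_{v,e}$ is zero. By Lemma~\ref{lem_singular}, there are at most $2r\sigma$ bad pairs. Thus at most $16r\sigma/d\leq r/8$ vertices lie in more than $d/4$ bad pairs. It follows that at least $r/(4d)$ of our information sets contain at least $d/2$ vertices lying in at most $d/4$ bad pairs each. In every such set, choose $\lfloor d/(4k)\rfloor$ of these vertices as \emph{hubs} and call all its other vertices \emph{leaves}. In total there are at least $r/(20k)\geq2d$ hubs.

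If $v=\{i,j\}$ is not bad, put $\gamma_{ij}=K_{v,j}/K_{v,i}\neq0$. Say that a form is \emph{matched} on an information set if its hubs $j$ can be given pairwise disjoint sets $S_j$ of $k$ of its leaves, with no pair $\{i,j\}$ bad for $i\in S_j$, such that
\begin{equation}\label{eq_match}
p_j=\sum_{i\in S_j}\gamma_{ij}p_i.
\end{equation}
In that case $p_jx_j+\sum_{i\in S_j}p_ix_i$ is a combination of the $k$ symbols $y_{\{i,j\}}$, which saves one channel. A form matched on all the chosen sets is therefore a combination of at most $(r+2d)-2d=r$ channel symbols. It remains to find a nonzero form of this kind.

We use the leftover hash lemma \cite{ILL}. It says that if $p$ and $S$ are independent and uniform, $S$ has $n$ possible values, and an $\Fq$-valued function $H$ satisfies $\Pr_p[H(p,S')=H(p,S'')]\leq1/q$ for all $S'\neq S''$, then $(p,H(p,S))$ is within total variation distance $\sqrt{q/n}$ of uniform.

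Generate the coefficients on one information set as follows. Choose the leaf coefficients uniformly. For each hub $j$ in turn, choose $S_j$ uniformly among the $k$-sets of unused leaves that form no bad pair with $j$, and define $p_j$ by (\ref{eq_match}). At least $d/4$ leaves are always available. The sets $S_j$ are independent of the leaf coefficients, and two different choices of $S_j$ give the same sum with probability $1/q$. Apply the lemma conditionally on the earlier sets, and replace the hub coefficients by uniform ones from the last to the first. Each replacement changes the distribution by $O_k(\sqrt{q/r^k})=O_k(r^{-k/4})$.

The generated coefficients are always matched, and there are at most $r$ hubs. So a uniform form in $\Phi$ is matched on all the chosen sets with probability $1-O_k(r^{1-k/4})=1-o(1)$. It is nonzero with probability $1-q^{-d}$. This contradiction proves (\ref{eq_scalar}).
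\end{IEEEproof}

\subsubsection{Codes with linear relays}

The next result needs only six sinks, and puts no restriction on the encoder or the decoders.

\begin{thm}\label{thm_six}
There is an absolute constant $0<c\leq1/4$ with the following property. For all integers $\ell\geq1$, $r\geq(2\ell)^{1/c}$ and $1\leq w\leq r$, there is a network with six sinks, $C=r+w$, $|E|\leq10C$ and $N\leq2^{3r}$, on which every secure code with linear relays over an alphabet $\F^m$ of size $q\leq2^\ell$ satisfies
$$R\leq w-\min\Big\{\frac wm,\ \frac{cr}{\ell}\Big\}.$$
In particular, $R\leq(w-cr/\ell)^+$ if $m=1$, and $R\leq w-cr/\ell$ for every $m$ if $w=r$.
\end{thm}

For a prime power $q\geq7$ and $\ell=\lceil\log_2q\rceil$ we have $r/\ell\geq\frac16\log_qN$. By Proposition~\ref{prop_upper}, the best rate of an SLNC on this network then lies between $(w-\log_qN)^+$ and $(w-\frac c6\log_qN)^+$.

To prove the theorem we need a lemma on graphs. Suppose that each edge $uv$ of a graph carries a bijection between $q$ possible labels of $u$ and $q$ possible labels of $v$. A labeling \emph{satisfies} the edge if the two labels correspond. One can always satisfy the edges of a tree. The lemma finds a small set of vertices on which two more edges can be satisfied.

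\begin{lemma}\label{lem_theta}
Let such a graph have $\nu$ vertices, at least $1.48\nu$ edges, maximum degree at most $3$ and girth greater than $2b$. Let $h\geq\max\{4b,100\log_2(\nu q)\}$ be an integer with $6h^2(0.96)^b<1$. Then some connected set $U$ of at most $3h$ vertices has a labeling that satisfies at least $|U|+1$ edges inside $U$.
\end{lemma}
\begin{IEEEproof}
The \emph{lift} is the graph on the $\nu q$ pairs (vertex, label) whose edges are given by the bijections. Let $A$ be its adjacency matrix and $\tau_j=\tr A^{2j}$. The average degree is at least $2.96$, so $\tau_h\geq2.96^{2h}$. H\"older's inequality for the eigenvalues gives
\begin{equation}\label{eq_holder}
\tau_{h-b}\leq(\nu q)^{b/h}\tau_h^{1-b/h}\leq\big(2^{1/100}/2.96^2\big)^b\tau_h.
\end{equation}
Let $P_v$ be the coordinate projection onto the pairs lying over a vertex $v$. Each row sum of $P_vA^{2b}P_v$ is at most the number of closed walks of length $2b$ at $v$ in the original graph. By the girth condition, this is at most the corresponding number in the infinite cubic tree, whose adjacency operator has norm $2\sqrt2$. Hence $\|A^bP_v\|^2\leq8^b$.

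Consider a uniformly random closed walk of length $2h$ in the lift, and two positions at cyclic distance $\delta\geq b$. After rotation these are $-b$ and $\delta-b$. Cutting the walk at positions $0$ and $h$, we see that the number of walks in which both positions lie over the same vertex is $\sum_v\langle X_v,Y_v\rangle$, in the Frobenius inner product, where
$$X_v=A^bP_vA^{h-b},\qquad Y_v=A^{\delta-b}P_vA^{h-\delta+b}.$$
We have $\sum_v\|X_v\|_F^2\leq8^b\tau_{h-b}$. The $Y_v$ have nonnegative entries and sum to $A^h$, so $\sum_v\|Y_v\|_F^2\leq\tau_h$. By the Cauchy--Schwarz inequality and (\ref{eq_holder}), the two positions lie over the same vertex with probability at most $(0.96)^b$.

Choose endpoints $(\xi,\xi')$ with probability $A^h(\xi,\xi')^2/\tau_h$, and then three independent uniform walks of length $h$ between them. Any two form a uniform closed walk. Since $6h^2(0.96)^b<1$, we can fix the walks so that, in all three closed walks, positions over the same vertex have cyclic distance less than $b$. The segment between two such positions projects into a tree, by the girth condition, so it is closed in the lift as well. The walks therefore give each visited vertex a unique label, and these labels satisfy every edge used.

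Now project to the original graph. Let $S$ be the set of vertices at positions at most $b$ on the three walks, and $S'$ the set at positions at least $h-b$. By the distance property, vertices of $S$ occur only at positions below $2b$, and vertices of $S'$ only at positions above $h-2b\geq2b$. Also, any vertex shared by two walks lies in $S\cup S'$. Let $I_i$ be the set of vertices of the $i$th walk strictly between its last visit to $S$ and its first visit to $S'$; it contains the vertex at position $2b$. The five sets $S,S',I_1,I_2,I_3$ are disjoint and each is connected by satisfied edges. Each $I_i$ is joined to both $S$ and $S'$ by a satisfied edge. Their union $U$ thus contains at least $|U|-5+6$ satisfied edges.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_six}]
Put $b=\lceil c_0\log_2(2\ell)\rceil$ and $h=100(\ell+2b+3)$. For a large absolute constant $c_0$ we have $6h^2(0.96)^b<1$ and $h=O(\ell)$. Erd\H{o}s and Sachs \cite{ES} proved that for every $\gamma\geq3$ there is a cubic graph of girth at least $\gamma$ with at most $2^{\gamma+1}$ vertices. Its bipartite double cover, for $\gamma=2b+1$, is a bipartite cubic graph $\Gamma_0$ of girth greater than $2b$ with $\nu\leq2^{2b+3}=(2\ell)^{O(1)}$ vertices. For small enough $c$, some disjoint union $\Gamma$ of copies of $\Gamma_0$ has $n$ edges with $r/2\leq n\leq r$.

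The network has one source channel for each edge of $\Gamma$, and $C-n\geq w$ plain channels. Each vertex of $\Gamma$ is a check consisting of its three edges. Split $\Gamma$ into three perfect matchings. A matching and a side of the bipartition give a test, which pairs each vertex on that side with its matching edge. These six tests cover every incident pair $(v,e)$. There are $7C+8n/3\leq10C$ channels. Every wiretap set counted in $N$ is equivalent to one containing no copies, so $N\leq2^{C+2n/3}\leq2^{3r}$.

Call an edge $e=uv$ \emph{singular} if $K_{u,e}$ or $K_{v,e}$ is singular. There are two cases.

\noindent\textit{\textbf{Case 1.}} At least half of the copies of $\Gamma_0$ have more than $\nu/100$ singular edges. Then there are at least $n/300$ singular edges, and some test contains at least $n/1800$ singular matrices. Lemma~\ref{lem_singular} and $m\leq\ell$ give the result.

\noindent\textit{\textbf{Case 2.}} At least half of the copies have at most $\nu/100$ singular edges. Put $\theta=\lceil n/(2700h)\rceil$, and fix a set $B$ of $(w-\theta)^+$ plain channels. We claim that every form $\sum_{e\notin B}p_ex_e$, with row vectors $p_e\in\F^m$, can be computed from at most $r$ channels.

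Take row vectors $\psi_v\in\F^m$ as labels. On a nonsingular edge $e=uv$, the equation
$$\psi_uK_{u,e}+\psi_vK_{v,e}=p_e$$
defines a bijection between the labels. In each copy with at most $\nu/100$ singular edges, delete those edges. Then repeatedly apply Lemma~\ref{lem_theta} and delete the at most $9h$ edges meeting the set found. This can continue while $1.48\nu$ edges remain, so it yields at least $\nu/(900h)$ disjoint sets per copy, and at least $\theta$ in all. If $U$ is their union, the labels satisfy at least $|U|+\theta$ edges inside $U$. Hence
$$\sum_{e\notin B}p_ex_e-\sum_{v\in U}\psi_vy_v$$
involves at most $C-|B|-|U|-\theta$ source symbols. Together with the $|U|$ symbols $y_v$, at most $C-|B|-\theta\leq r$ channels are used, as claimed.

Thus every linear form in $(x_e)_{e\notin B}$ is independent of $M$. By Fourier inversion, the whole tuple is independent of $M$. Once its value is fixed, every message is still possible and is determined by $(x_e)_{e\in B}$. So $R\leq|B|=(w-\theta)^+$, where $\theta=\Omega(r/\ell)$.
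\end{IEEEproof}

\subsubsection{Arbitrary codes}

We now drop linearity altogether. The following theorem is our main conclusion.

\begin{thm}\label{thm_all}
For every sufficiently large integer $\ell$ there is a network with $w=\ell+1$, $C=\ell^9w$ and $|E|\leq\ell^{36}$ for which the following hold.
\begin{enumerate}
\item Every secure code with $q\leq2^\ell$ has $|\mM|<\max\{\ell^9,(q/\ell^{1/8})^w\}$. Consequently, for $0<\eps\leq1/2$, every secure code of rate at least $(1-\eps)w$ has
$$q>\min\{\ell^{1/(8\eps)},\,2^\ell\}.$$
\item For $0<\eps\leq1/2$, some secure vector linear code with $q\leq\ell^{20/\eps}$ has rate at least $(1-\eps)w$.
\end{enumerate}
\end{thm}

Put $g=\ell^9$ and $L=\ell^2C$. The network has $g$ \emph{blocks}. In block $j$ the source emits a \emph{hub} symbol $z_j$ and $\ell$ symbols $y_{j,i,0}$, $1\leq i\leq\ell$. Each of the latter starts a chain: for $1\leq a\leq L$, a node receives $y_{j,i,a-1}$ and $z_j$ and emits $y_{j,i,a}$. We call $a$ the \emph{level}. The sinks are as follows.
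\begin{itemize}
\item The sink $t_0$ receives all $z_j$ and all $y_{j,i,L}$.
\item For $1\leq i\leq\ell$ and $0\leq a<b\leq L$, the sink $t_{i,a,b}$ receives $y_{j,i',a}$ for all $j,i'$, and $y_{j,i,b}$ for all $j$.
\end{itemize}
Every sink has minimum cut capacity $C=gw$; for $t_{i,a,b}$, the path through $y_{j,i,b}$ comes from $z_j$. The number of channels is $O(\ell L^2C)=O(\ell^{35})$.

For part 1), put $\Lambda=\ell^{1/8}$ and suppose that a secure code satisfies
\begin{equation}\label{eq_assume}
q\leq2^\ell,\qquad|\mM|\geq g,\qquad|\mM|\geq(q/\Lambda)^w.
\end{equation}
We will use the wiretap sets that take one symbol from every chain and omit $w$ hubs, and show that they cannot all be independent of $M$.

For a choice $\alpha=(\alpha_{j,i})$ of one level in each chain, let $V_\alpha$ be the tuple of all $z_j$ and all $y_{j,i,\alpha_{j,i}}$. Write $V_a$ when all levels equal $a$. If $\alpha\leq\alpha'$ coordinatewise, then $V_\alpha$ determines $V_{\alpha'}$. Because of $t_0$, every $V_\alpha$ determines $M$.

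Let $\col(V)=\sum_v\Pr[V=v]^2$. The sequence $\col(V_a)$ is nondecreasing and lies in $[2^{-\ell C},1]$. Since $L/\ell=\ell C$, some $a_0$ has $\col(V_{a_0+\ell})\leq2\col(V_{a_0})$. From now on we use only the levels $a_0,\dots,a_0+\ell$, renumbered $0,\dots,\ell$. Write $X=V_0$, and let $P$ be its distribution. Then
\begin{equation}\label{eq_window}
\col(V_\alpha)\leq2\col(X)\qquad\text{for all }\alpha.
\end{equation}
Let $Q_a$ be the distribution $Q_a(v)=\Pr[V_a=v]^2/\col(V_a)$, and put $Q=Q_0$.

A value of $X$ is a tuple $x=(x_1,\dots,x_g)$ of block states in $\mA^w$. Fix a block and omit its index. The relays define maps $f_i^{a,b}$ on $\mA^2$ with $y_{i,b}=f_i^{a,b}(y_{i,a},z)$ for $a\leq b$. So a block state $\xi=(z,y_{1,0},\dots,y_{\ell,0})$ determines all $y_{i,a}$. Define
\begin{align*}
Z(\xi)&=\bigcup_{i,\ a<b}\{z'\in\mA:\ f_i^{a,b}(y_{i,a},z')=y_{i,b}\},\\
d_{i,a}(y,z')&=\big|\{y'\in\mA:\ f_i^{0,a}(y',z')=y\}\big|,\\
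\eta(\xi)^2&=\sum_{z'\in\mA}\ \prod_{i=1}^{\ell}\frac1{\sqrt\ell}\Big(1+\frac1\ell\sum_{a=1}^{\ell}d_{i,a}(y_{i,a},z')\Big).
\end{align*}
Thus $Z(\xi)$ is the set of hub values consistent with some two symbols of one chain. Put $D=20\Lambda^w$, and let $U_j$ consist of the $r$ symbols of $V_\ell$ outside block $j$. Call a possible value $x$ of $X$ \emph{$j$-good} if, with $Z$ and $\eta$ defined for block $j$,
$$\text{(a) }|Z(x_j)|\leq\ell^7,\qquad\text{(b) }D\,\eta(x_j)^2\leq1,\qquad\text{(c) }P(x)\geq\frac{\Pr[U_j=U_j(x)]}{D|\mM|}.$$
We need two lemmas. The first says that good values are typical.

\begin{lemma}\label{lem_typical}
Under (\ref{eq_assume}), $\sum_{j=1}^gQ(x\text{ is $j$-good})\geq g/2$ for large $\ell$. Moreover, at most $D$ values $x$ that are $j$-good have any given values of $M$ and $U_j$.
\end{lemma}
\begin{IEEEproof}
The second statement follows from (c), since $M$ is independent of $U_j$.

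Let $U$ consist of $r$ coordinates of $V_a$, and let $Y$ be a function of $V_a$ such that $(U,Y)$ determines $M$. By secrecy, $\Pr[U=u,Y=y]\leq\Pr[U=u]/|\mM|$. The squared probabilities of the values of $V_a$ in this event therefore sum to at most $\Pr[U=u]^2/|\mM|^2$. Those of the $q^w$ values with $U=u$ sum to at least $\Pr[U=u]^2/q^w$. Hence
\begin{equation}\label{eq_flat}
Q_a(Y=y\mid U=u)\leq q^w/|\mM|^2\leq(\Lambda^2/q)^w.
\end{equation}

\emph{Condition (a).} Fix $i$ and $a<b$. Call a block \emph{large} if the set indexed by $(i,a,b)$ in the definition of $Z$ has more than $\ell^4$ elements. Given $y_{j,i,a}$, at most $q/\ell^4$ values of $y_{j,i,b}$ make block $j$ large. For a set $J$ of $w$ blocks, let $U$ be $V_a$ without the hubs in $J$, and let $Y=(y_{j,i,b})_{j\in J}$. Then $(U,Y)$ determines the input of $t_{i,a,b}$. By (\ref{eq_flat}), all blocks in $J$ are large with $Q_a$-probability at most $(\Lambda^2/\ell^4)^w$. This event is determined by $V_a$, and merging values can only increase a sum of squared probabilities. So by (\ref{eq_window}) its $Q$-probability is at most twice as much.

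Put $\delta=2\Lambda^2/\ell^4$. If at least $w+\delta g$ blocks are large, a random $J$ consists of large blocks with probability at least $\delta^w$. Thus this case has $Q$-probability at most $2^{1-w}$. The expected fraction of large blocks is at most $w/g+\delta+2^{1-w}=O(\ell^{-15/4})$. There are at most $\ell^3$ triples $(i,a,b)$, and (a) holds if the block is large for none of them. So (a) fails with $Q$-probability $o(1)$ on average over $j$.

\emph{Condition (b).} Fix $j$, $z'$ and levels $\alpha_1,\dots,\alpha_\ell$. Let $U$ be $X$ outside block $j$, and $Y=(z_j,(y_{j,i,\alpha_i})_i)$. The product $\prod_id_{i,\alpha_i}(y_{j,i,\alpha_i},z')$ sums to $q^w$ over all values of $Y$. By (\ref{eq_flat}), its $Q$-expectation is at most $\Lambda^{2w}$. Since $d_{i,0}=1$, each term of $\eta^2$ is $(2/\sqrt\ell)^\ell$ times a convex combination of such products. By Markov's inequality, (b) fails with $Q$-probability at most
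$$Dq(2/\sqrt\ell)^\ell\Lambda^{2w}\leq20\cdot4^\ell\,\ell^{-\ell/2+3(\ell+1)/8}=o(1).$$

\emph{Condition (c).} The sum of $P(x)^2$ over the values violating (c) is at most
$$\frac{\col(U_j)}{D|\mM|}\leq\frac{q^w\col(V_\ell)}{D|\mM|}\leq\frac{2\Lambda^w}{D}\col(X)=\frac{\col(X)}{10}.$$
Adding the three estimates proves the lemma.
\end{IEEEproof}

Next we represent the wiretapper's choices in one block by vectors. Put $\lambda_0=\ell^{-1/2}$ and $\lambda_a=(1-\lambda_0)/\ell$ for $1\leq a\leq\ell$. With $\mathbf e$ denoting standard basis vectors of real Euclidean spaces, define for a block state $\xi$ with hub value $z$
$$v_\xi=\bigotimes_{i=1}^{\ell}\ \sum_{a=0}^{\ell}\sqrt{\lambda_a}\,\mathbf e_{a,y_{i,a}},\qquad\hat v_\xi=\mathbf e_z\otimes v_\xi.$$
These are unit vectors with nonnegative entries. Let $\mH$ be the span of all $\hat v_\xi$, and let $\Sigma$ be the linear map on $\mH$ that forgets the hub, so that $\Sigma\hat v_\xi=v_\xi$. Let $\Pi$ be the orthogonal projection of $\mH$ onto $(\ker\Sigma)^\perp$. The second lemma says that $\Pi$ retains a noticeable part of a sparse nonnegative combination.

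\begin{lemma}\label{lem_block}
Let $0\leq u'\leq u$ be functions on the block states. Suppose that $u'$ is supported on at most $D$ states, each with $|Z(\xi)|\leq\ell^7$ and $D\,\eta(\xi)^2\leq1$. Then
$$\Big\|\Pi\sum_\xi u(\xi)\hat v_\xi\Big\|^2\geq\frac1{4\ell^7}\sum_\xi u'(\xi)^2.$$
\end{lemma}
\begin{IEEEproof}
Let $\pi_{z'}$ be the orthogonal projection onto the span of the $v_{\xi'}$ with hub value $z'$. The adjoint of $\Sigma$ is $\Sigma^*\varphi=\sum_{z'}\mathbf e_{z'}\otimes\pi_{z'}\varphi$. We first show that
\begin{equation}\label{eq_far}
\sum_{z'\notin Z(\xi)}\|\pi_{z'}v_\xi\|^2\leq\eta(\xi)^2.
\end{equation}
Fix $z'\notin Z(\xi)$. Let $G_i$ be the matrix whose column indexed by $y'\in\mA$ is $\sum_a\sqrt{\lambda_a}\,\mathbf e_{a,f_i^{0,a}(y',z')}$. Then $\pi_{z'}$ is the tensor product of the projections onto the column spaces of the $G_i$. The rows with $a=0$ form the matrix $\sqrt{\lambda_0}I$, so $G_i^\top G_i\succeq\lambda_0I$. Hence the projection of the $i$th factor $v_i$ of $v_\xi$ has squared norm at most $\|G_i^\top v_i\|^2/\lambda_0$.

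The entry of $G_i^\top v_i$ at $y'$ is the sum of $\lambda_a$ over those $a$ with $f_i^{0,a}(y',z')=y_{i,a}$. There is at most one such $a$, because two of them would put $z'$ in $Z(\xi)$. Therefore
$$\frac{\|G_i^\top v_i\|^2}{\lambda_0}=\frac1{\lambda_0}\sum_{a=0}^\ell\lambda_a^2\,d_{i,a}(y_{i,a},z')\leq\frac1{\sqrt\ell}\Big(1+\frac1\ell\sum_{a=1}^\ell d_{i,a}(y_{i,a},z')\Big).$$
Multiplying over $i$ and summing over $z'$ gives (\ref{eq_far}).

Assume $u'\neq0$ and put $\varphi=\sum_\xi u'(\xi)v_\xi$. Let $\varphi_{z'}$ be the part of this sum with $z'\in Z(\xi)$. All inner products of the $v_\xi$ are nonnegative, so
$$\|u'\|_2\leq\|\varphi\|,\qquad\sum_{z'}\|\varphi_{z'}\|^2\leq\sum_{z'}\langle\varphi_{z'},\varphi\rangle\leq\ell^7\|\varphi\|^2.$$
Split $\pi_{z'}\varphi$ into $\pi_{z'}\varphi_{z'}$ and the remainder. The triangle inequality and (\ref{eq_far}) give
$$\|\Sigma^*\varphi\|\leq\ell^{7/2}\|\varphi\|+\sum_\xi u'(\xi)\eta(\xi)\leq\ell^{7/2}\|\varphi\|+\|u'\|_2\leq2\ell^{7/2}\|\varphi\|.$$
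The vector $\Sigma^*\varphi$ lies in the range of $\Pi$. Its inner product with $\sum_\xi u(\xi)\hat v_\xi$ equals $\langle\varphi,\sum_\xi u(\xi)v_\xi\rangle\geq\|\varphi\|^2$. So the norm to be bounded is at least $\|\varphi\|/(2\ell^{7/2})\geq\|u'\|_2/(2\ell^{7/2})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_all}]
\emph{Part 1).} Assume (\ref{eq_assume}). For each message $\mu$ define
$$\Psi_\mu=\sum_{x:\,M(x)=\mu}P(x)\,\hat v_{x_1}\otimes\dots\otimes\hat v_{x_g}\ \in\ \mH_1\otimes\dots\otimes\mH_g,$$
and put $\Psi=\sum_\mu\Psi_\mu$. The coordinates of $\Psi_\mu$ are the numbers $\sqrt{\lambda(\alpha)}\Pr[V_\alpha=v,M=\mu]$, where $\lambda(\alpha)=\prod_{j,i}\lambda_{\alpha_{j,i}}$ is a probability distribution on the choices of levels. Each $V_\alpha$ determines $M$, so the $\Psi_\mu$ are orthogonal. By (\ref{eq_window}),
$$\sum_\mu\|\Psi_\mu\|^2=\|\Psi\|^2=\sum_\alpha\lambda(\alpha)\col(V_\alpha)\leq2\col(X).$$
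Let $\Sigma_j$ and $\Pi_j$ act on the $j$th factor. We estimate $\sum_{j,\mu}\|\Pi_j\Psi_\mu\|^2$ in two ways.

For the upper bound, let $J$ be a set of $w$ blocks. Applying $\Sigma_j$ for all $j\in J$ sums out the hubs in $J$, and leaves the joint probabilities of $M$ and $r$ channel symbols. By secrecy, the result does not depend on $\mu$. Since $\Pi_j$ factors through $\Sigma_j$, the same holds for $(\prod_{j\in J}\Pi_j)\Psi_\mu$.

The projections $\Pi_j$ commute. Let $\Theta$ project onto the sum of the joint eigenspaces on which at least $w$ of them equal one. Then $\Theta\Psi_\mu$ does not depend on $\mu$, so it equals $\Theta\Psi/|\mM|$. Also $\sum_j\Pi_j\preceq(w-1)I+g\Theta$. Using $|\mM|\geq g$, we get
\begin{equation}\label{eq_up}
\sum_{j,\mu}\|\Pi_j\Psi_\mu\|^2\leq\Big(w-1+\frac g{|\mM|}\Big)\|\Psi\|^2\leq2w\,\col(X).
\end{equation}

For the lower bound, fix $j$ and $\mu$, and expand all factors except the $j$th in standard coordinates. Such a coordinate consists of levels $\alpha'$ for the other blocks and a value $v'$ of the tuple $V'$ formed by their hubs and their symbols at these levels. The corresponding slice of $\Psi_\mu$ is
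$$\sqrt{\lambda(\alpha')}\sum_\xi u(\xi)\hat v_\xi,\qquad u(\xi)=\Pr[X_j=\xi,\ V'=v',\ M=\mu].$$
Let $u'(\xi)$ be the contribution of the $j$-good values $x$ to $u(\xi)$. Since $V'$ determines $U_j$, Lemma~\ref{lem_typical} shows that at most $D$ such values contribute, so Lemma~\ref{lem_block} applies. Moreover, $\sum_\xi u'(\xi)^2$ is at least the sum of $P(x)^2$ over these values. Summing over $v'$, $\alpha'$, $\mu$ and $j$ gives
\begin{equation}\label{eq_low}
\sum_{j,\mu}\|\Pi_j\Psi_\mu\|^2\geq\frac{\col(X)}{4\ell^7}\sum_jQ(x\text{ is $j$-good})\geq\frac{\ell^2}{8}\col(X).
\end{equation}
Now (\ref{eq_up}) and (\ref{eq_low}) give $\ell^2\leq16(\ell+1)$, which is false for large $\ell$. This proves the bound on $|\mM|$.

If $R\geq(1-\eps)w$ with $\eps\leq1/2$, then $|\mM|\geq2^{w/2}\geq\ell^9$. So either $q>2^\ell$, or $q^{1-\eps}<q/\ell^{1/8}$, that is, $q>\ell^{1/(8\eps)}$.

\emph{Part 2).} Take a field with $L<|\F|\leq2L\leq\ell^{13}$ and put $m=\lceil1/\eps\rceil$, so that $q=|\F|^m\leq\ell^{20/\eps}$. We return to the original levels $0,\dots,L$. Choose distinct $\gamma_0=0,\gamma_1,\dots,\gamma_L\in\F$ and let $y_{j,i,a}=y_{j,i,0}+\gamma_az_j$. Every relay can compute its symbol, and every sink recovers all source packets.

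Let $H$ be a $w\times C$ Vandermonde matrix with distinct evaluation points, and index its columns as $h_j$ and $h_{j,i}$. Write $[d]$ for the $d$th coordinate of a packet. The message is $(M_1,\dots,M_{m-1})$ with $M_d\in\F^w$, and the source chooses its packets uniformly subject to
$$M_d=\sum_{j,i}h_{j,i}\,y_{j,i,0}[d]+\sum_jh_j\,z_j[d+1],\qquad1\leq d<m.$$
This is coset coding \cite{OW}, with the hubs shifted by one coordinate. The system is always solvable because the $h_{j,i}$ span $\F^w$, and the rate is $(1-1/m)w$.

The source packets are jointly uniform. So it suffices to show that no nonzero form $\sum_d\phi_dM_d$ is a linear combination of the coordinates of $r$ packets. Let $d$ be the largest index with $\phi_d\neq0$. If $\phi_dh_{j,i}\neq0$, the chain $(j,i)$ must be tapped. If $\phi_dh_j\neq0$, the form involves $z_j[d+1]$ but no $y_{j,i,0}[d+1]$, so either $z_j$ is tapped or some chain of block $j$ is tapped twice. The number of tapped channels is therefore at least the Hamming weight of $\phi_dH$, which is at least $C-w+1=r+1$.
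\end{IEEEproof}

We note three limits of these results. In Theorem~\ref{thm_all} the capacity $w$ is much smaller than $r$, and we have not shown that nonlinear relays must lose $\Omega(\log_qN)$ symbols when $r/C$ is fixed. Theorem~\ref{thm_six} covers $\log q$ only up to a small power of $r$. Finally, all our proofs use perfect secrecy, so they do not apply to statistically secure schemes such as those of \cite{CDS}. We end with an example comparing our bounds with the existing ones.

\begin{eg}
Take the six-sink network of Theorem~\ref{thm_six} with $r$ large, $w=\lfloor\sqrt r\rfloor$ and $\ell=\lfloor r^c/2\rfloor$. Without a wiretapper, rate $C$ is achieved over $\F_2$ by letting every check add its inputs. With the wiretapper, the bound of \cite{GLF} gives an SLNC of rate $w$ over every field with more than $2^{3r}$ elements. Since $cr/\ell\geq w$, Theorem~\ref{thm_six} shows that over fields with at most $2^\ell$ elements there is no SLNC of any positive rate.

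Vector codes do much better here. Use packets of six symbols over a field of size $O(r)$. In the $i$th coordinate, encode the message by a coset code of length $C$ and rate $w$ \cite{OW} with a fresh key, and route it to the $i$th sink along $C$ disjoint paths. Any $r$ channels reveal at most $r$ symbols of each of the six encodings, so the code is secure. It has rate $w/6$ over an alphabet of size $O(r^6)$, whereas an SLNC needs a field of size $2^{r^{\Omega(1)}}$ to send a single symbol.
\end{eg}

\end{document}
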